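\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\smallskip\noindent\textsc{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ef}{\varepsilon_{\mathrm f}}
\newcommand{\es}{\varepsilon_{\mathrm s}}
\newcommand{\R}{\mathbb R}

\title{\LARGE\bf Dispersion Formation Control:\\ a Short Convergence Proof under an Initial Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Bautista Villar, Jayawardhana and Garcia de Marina proposed a distributed controller for the covariance eigenvalues of a team of agents, and argued by singular perturbation theory that it converges when its estimators are fast enough. We give a short direct proof, based on Weyl's inequality and one scalar differential inequality. It yields exponential convergence in every dimension, with a required estimator speed that depends on the initial state. As in the original theorem, the graph is connected and undirected, the initial estimates sum to zero, and the initial and desired covariances are positive definite. We also require the initial eigenvalues to be distinct wherever the desired ones are. In the plane, where the original theorem is stated, this excludes only an isotropic start with an anisotropic target. An explicit five-agent solution shows that the original statement is false in that case.
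\end{abstract}

\section{Introduction}

A large group of robots is often easier to command through a few statistics than through individual destinations. Belta and Kumar \cite{belta} control the centroid and the principal spreads of a group with the help of a central observer. Freeman, Yang and Lynch \cite{freeman,yang} let the agents estimate the first and second moments by consensus while they move. In the \emph{dispersion formation control} of Chen, Bautista Villar, Jayawardhana and Garcia de Marina \cite{chen}, the agents measure only relative positions, and they drive the eigenvalues of their covariance matrix $C$ to those of a given matrix $C^*$.

The main result of that work \cite[Theorem 3]{chen} concerns a planar team on a connected undirected graph, with $C^*\succ0$ and $C(0)\succ0$. It asserts that $C(t)$ tends to a matrix similar to $C^*$ if the centroid and covariance estimators are sufficiently fast. The argument first analyzes a centralized controller and the two estimators, and then combines them through two nested applications of a singular perturbation theorem \cite[Theorem 11.4]{khalil}. That theorem rests on converse Lyapunov functions and describes a smooth system near an equilibrium. Here, however, $C(0)$ may be far from the target, and the feedback can jump at repeated eigenvalues. The recent extension to higher moments \cite{moments} also uses a slow--fast analysis, and it claims local convergence under a smooth choice of principal frames.

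In this paper we replace that machinery by three inequalities between time integrals; see Table~\ref{tab}. First, the integrated estimation error is at most a small multiple of one plus the distance traveled by the agents. Second, the reciprocal eigenvalues of $C$ obey a stable \emph{linear} equation forced by this error, so they stay close to an explicit curve. Third, the distance traveled is bounded in terms of the deviation from that curve and the estimation error. Substituting the inequalities into one another proves convergence. We need no boundary-layer system, no converse Lyapunov theorem and no eigenvector dynamics, and we use no result of \cite{chen}.

One correction to the statement is unavoidable. If $C(0)$ is a multiple of the identity and $C^*$ is not, then \cite[Theorem 3]{chen} is false: the team can remain at rest forever, however fast the estimators are (Proposition~\ref{pro:counter}). Our Theorem~\ref{thm:main} proves every other planar case. It also gives an exponential rate, and it holds in any dimension provided that the initial eigenvalues are distinct wherever the desired ones are. The required estimator speed depends on the initial state, as it must (Remark~\ref{rem:threshold}).

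The ingredients have earlier sources. The error variables and the logistic equation for the eigenvalues come from \cite{chen}, and linearizing a logistic equation by taking reciprocals is classical. Small-gain arguments with exponential weights are standard \cite{desoer}, and small-gain conditions for the joint estimation and control of swarm moments appear in \cite{yang}. Bounding a consensus error by the speed of the tracked signal is a basic fact about dynamic consensus \cite{kia}. Direct norm estimates for contracting two-time-scale systems are developed in \cite{cothren}. Proposition~\ref{pro:lip} adapts the identity behind the Davis--Kahan theorem \cite{davis}. Our contributions are the short proof assembled from these ideas and the identification of the exceptional case.

Section II fixes the notation and the closed loop. Section III gives two facts about the feedback with exact information, and Section IV proves the theorem. Section V shows why its restrictions are needed.

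\begin{table}[h]
\caption{Ingredients of the two arguments}
\label{tab}
\centering
\begin{tabular}{|l||l||l|}
\hline
 & Argument in \cite{chen} & This paper\\
\hline
Estimators & Static convergence and a boundary-layer system & Inequality \eqref{eq:A}\\
\hline
Motion & Centroid and eigenvector invariance, centralized stability & Inequality \eqref{eq:B}\\
\hline
Interconnection & Singular perturbation theorem, applied twice & Inequality \eqref{eq:C}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A family $x=(x_1,\dots,x_n)$ of vectors or matrices has $\|x\|^2=\sum_i\|x_i\|^2$, and it is \emph{zero-sum} if $\sum_ix_i=0$. The eigenvalues of a symmetric $d\times d$ matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. Weyl's inequality \cite[Corollary III.2.6]{bhatia} gives, for symmetric $M$ and $N$,
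\begin{equation}\label{eq:weyl}
|\lambda_k(M)-\lambda_k(N)|\le\|M-N\|,\qquad k=1,\dots,d.
\end{equation}

\subsection{Graph theory}
The agents are the vertices of an undirected graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. The Laplacian acts on families by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. It annihilates constant families, and $Lx$ is always zero-sum. Since $\langle x,Lx\rangle$ is the sum of $\|x_i-x_j\|^2$ over the edges, a connected graph has a constant $\mu>0$ such that
\begin{equation}\label{eq:mu}
\langle x,Lx\rangle\ge\mu\|x\|^2\quad\text{for every zero-sum }x.
\end{equation}

\subsection{Reference dispersion}
For positions $p_1,\dots,p_n\in\R^d$, put
\[
z_i=p_i-\frac1n\sum_jp_j,\qquad C=\frac1n\sum_iz_iz_i^\top,\qquad\lambda_k=\lambda_k(C).
\]
The target is a matrix $C^*\succ0$ with eigenvalues $\lambda_k^*=\lambda_k(C^*)$. The dispersion error $e_\lambda$ has entries $e_k=\lambda_k-\lambda_k^*$. It vanishes exactly when $C$ and $C^*$ are similar, written $C\sim C^*$.

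\subsection{Stable linear systems}
Set $\alpha=\lambda_d^*>0$. For a signal $g$ on an interval $[0,T]$, define
\[
[g]:=\int_0^Te^{\alpha t}\|g(t)\|\,dt .
\]

\begin{pro}[Linear bounds]\label{pro:lin}
Let $x$ be absolutely continuous on $[0,T]$ and satisfy $\dot x=-Ax+g$ almost everywhere, with $A$ a constant linear map. Suppose that $\langle x(t),Ax(t)\rangle\ge a\|x(t)\|^2$ on $[0,T]$ for some $a\ge2\alpha$. Then
\begin{align}
\sup\|x\|&\le\|x(0)\|+a^{-1}\sup\|g\|,\label{eq:sup}\\
e^{\alpha T}\|x(T)\|+\tfrac a2[x]&\le\|x(0)\|+[g].\label{eq:int}
\end{align}
\end{pro}
\begin{pf}
Almost everywhere, $\frac d{dt}\|x\|\le-a\|x\|+\|g\|$. For \eqref{eq:sup}, multiply by $e^{at}$ and integrate. For \eqref{eq:int}, multiply by $e^{\alpha t}$, integrate, and use $a-\alpha\ge a/2$.
\end{pf}

\subsection{Problem formulation}
For a symmetric matrix $M$ with orthonormal eigenvectors $w_k$, ordered so that $Mw_k=\lambda_k(M)w_k$, let
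\begin{equation}\label{eq:F}
F(M)=\sum_k\big(\lambda_k(M)-\lambda_k^*\big)w_kw_k^\top=M-\sum_k\lambda_k^*w_kw_k^\top .
\end{equation}
Agent $i$ stores a vector $\hat p_i$ and a symmetric matrix $\hat C_i$. It estimates $z_i$ by $\hat p_i$, and $C$ by $M_i:=\hat p_i\hat p_i^\top-\hat C_i$. With time constants $\ef,\es>0$, the closed loop of \cite[(24)--(26)]{chen} reads
\begin{subequations}\label{eq:loop}
\begin{align}
\ef\es\,\dot{\hat p}&=-L(\hat p-p),\label{eq:loop1}\\
\es\,\dot{\hat C}&=-L\big(\hat C-(\hat p_i\hat p_i^\top)_{i=1}^n\big),\label{eq:loop2}\\
\dot p_i&=-F(M_i)\,\hat p_i .\label{eq:loop3}
\end{align}
\end{subequations}
The notation of \cite{chen} also admits the reading $M_i=z_iz_i^\top-\hat C_i$. Theorem~\ref{thm:main} and Proposition~\ref{pro:counter} hold for both readings.

At a repeated eigenvalue, \eqref{eq:F} may depend on the eigenbasis. We then allow $F(M)$ to be any of the resulting matrices, or any convex combination of them. A \emph{solution} is a locally absolutely continuous function satisfying \eqref{eq:loop} almost everywhere in this sense. This covers every tie-breaking rule, as well as Filippov solutions. By compactness of the orthogonal group, the right-hand side is upper semicontinuous with nonempty compact convex values. For such a system, a solution starts from every state, and a bounded maximal solution is defined for all $t\ge0$ \cite[\S7]{filippov}.

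\begin{assum}\label{as:basic}
The graph $\mathcal G$ is connected and undirected, $C^*\succ0$, $C(0)\succ0$, and the families $\hat p(0)$ and $\hat C(0)$ are zero-sum.
\end{assum}

\begin{assum}[Initial gap]\label{as:gap}
If $\lambda_j^*>\lambda_k^*$, then $\lambda_j(0)>\lambda_k(0)$.
\end{assum}

Assumption~\ref{as:basic} collects the hypotheses of \cite[Theorem 3]{chen}. Both spectra are sorted, so for $d=2$ Assumption~\ref{as:gap} fails only when $C(0)$ is a multiple of $I_2$ and $C^*$ is not. The problem is to show that $\lim_{t\to\infty}C(t)\sim C^*$ for small $\ef$ and $\es$.

\section{Dispersion control with exact information}

\subsection{Control law}
With exact information, agent $i$ would apply $-F(C)z_i$. The next bound measures the effect of replacing $C$ by an estimate. It holds however poor that estimate is.

\begin{pro}[Sensitivity of the feedback]\label{pro:lip}
Let $N$ be symmetric, and let $\kappa\ge0$ satisfy $|\lambda_j^*-\lambda_k^*|\le\kappa|\lambda_j(N)-\lambda_k(N)|$ for all $j,k$. Then, for every symmetric $M$ and all allowed values of $F$,
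\[
\|F(M)-F(N)\|\le(1+2d\kappa)\|M-N\|.
\]
In particular, $F(N)$ has only one value.
\end{pro}
\begin{pf}
By convexity of the norm, it suffices to treat values given by eigenbases $(w_j)$ of $M$ and $(v_k)$ of $N$. Put $c_{jk}=w_j^\top v_k$, so that $|c_{jk}|\le1$. By \eqref{eq:F}, $F(M)-F(N)=M-N-S$, where $w_j^\top Sv_k=(\lambda_j^*-\lambda_k^*)c_{jk}$. Moreover,
\[
\big(\lambda_j(N)-\lambda_k(N)\big)c_{jk}=w_j^\top(M-N)v_k+\big(\lambda_j(N)-\lambda_j(M)\big)c_{jk},
\]
and by \eqref{eq:weyl} the right-hand side has modulus at most $2\|M-N\|$. Hence $|w_j^\top Sv_k|\le2\kappa\|M-N\|$ for all $j,k$, and so $\|S\|\le2d\kappa\|M-N\|$.
\end{pf}

\subsection{Reference curve}
We work with the reciprocals $\rho_k=1/\lambda_k$, because they turn the logistic law $\dot\lambda_k=-2\lambda_ke_k$ of the exact feedback into a linear one. Define $\bar\rho$ by $\dot{\bar\rho}_k=2-2\lambda_k^*\bar\rho_k$ and $\bar\rho(0)=\rho(0)$, that is,
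\begin{equation}\label{eq:ref}
\bar\rho_k(t)=e^{-2\lambda_k^*t}\rho_k(0)+2\int_0^te^{-2\lambda_k^*s}\,ds=\frac1{\lambda_k^*}+O(e^{-2\alpha t}).
\end{equation}
Consider the open set $\Omega=\{r\in(0,\infty)^d:\ r_j<r_k\text{ whenever }\lambda_j^*>\lambda_k^*\}$.

\begin{pro}[Persistence of the gap]\label{pro:tube}
Under Assumptions \ref{as:basic} and \ref{as:gap}, there are $\delta>0$ and a compact set $\mathcal K\subset\Omega$ that contains the closed ball of radius $\delta$ about $\bar\rho(t)$ for every $t\ge0$.
\end{pro}
\begin{pf}
If $\lambda_j^*>\lambda_k^*$, then $0<\rho_j(0)<\rho_k(0)$, and a termwise comparison in \eqref{eq:ref} gives $\bar\rho_j(t)<\bar\rho_k(t)$. Thus the curve $\bar\rho$ lies in $\Omega$, and so does its limit $(1/\lambda_k^*)_k$. Together they form a compact subset of $\Omega$. Take for $\mathcal K$ a small closed $\delta$-neighborhood of this subset.
\end{pf}

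\section{Distributed dispersion control}

\subsection{Estimation errors}
Define
\[
y_i=\hat p_i-z_i,\qquad D_i=\hat C_i-(z_iz_i^\top-C),\qquad E=\|y\|+\|D\|,
\]
and let $Q_i=\hat p_i\hat p_i^\top-z_iz_i^\top=y_i\hat p_i^\top+z_iy_i^\top$. The sums of the $\hat p_i$ and of the $\hat C_i$ are conserved by \eqref{eq:loop}, so $y$ and $D$ are zero-sum at all times under Assumption~\ref{as:basic}. Since $L$ annihilates constant families,
\begin{equation}\label{eq:err}
\dot y=-\frac{Ly}{\ef\es}-\dot z,\qquad
\dot D=-\frac{LD}{\es}+\frac{LQ}{\es}-\frac d{dt}\big(z_iz_i^\top-C\big)_{i=1}^n .
\end{equation}
Finally, $M_i-C=Q_i-D_i$. In the other reading of $M_i$, this difference is simply $-D_i$.

\subsection{Stability analysis}

\begin{theorem}[Exponential convergence]\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:gap} hold, in any dimension $d$. There are constants $\varepsilon^*,K>0$, depending only on $\mathcal G$, $C^*$ and the initial state, with the following property. If $0<\ef\le1$ and $0<\es\le\varepsilon^*$, then every maximal solution of \eqref{eq:loop} is defined for all $t\ge0$, the positions have a limit $p_\infty$, and
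\[
\|p(t)-p_\infty\|+\|e_\lambda(t)\|+E(t)\le Ke^{-\lambda_d^*t}.
\]
In particular, $\lim_{t\to\infty}C(t)$ exists and is similar to $C^*$.
\end{theorem}

\begin{pf}
Assume $\es\le\mu/(2\alpha)$, take $\delta$ and $\mathcal K$ from Proposition~\ref{pro:tube}, and put $\xi=\rho-\bar\rho$. Let $[0,T]$ be any interval on which the solution exists, $C\succ0$ and $\|\xi\|\le\delta$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\mathcal G$, $C^*$ and the initial state. They do not depend on $T$, $\ef$, $\es$ or the solution.

On $[0,T]$ we have $\rho\in\mathcal K$. Hence $\lambda_k$ and $1/\lambda_k$ are $O(1)$, and Proposition~\ref{pro:lip} applies to $N=C$ with a fixed $\kappa$. Also $\|z\|^2=n\operatorname{tr}C\lesssim1$. Since $Lp=Lz$, applying \eqref{eq:mu} and \eqref{eq:sup} to \eqref{eq:loop1} gives $\|\hat p\|\le\|\hat p(0)\|+\mu^{-1}\sup\|Lz\|\lesssim1$. Consequently $\|Q\|\lesssim\|y\|$ and $\|M_i-C\|\lesssim E$.

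\emph{Step 1: the estimators.} The last term of each equation in \eqref{eq:err} is $O(\|\dot p\|)$. As $\ef\le1$, we may apply \eqref{eq:int} to both equations with $a=\mu/\es$:
\[
e^{\alpha T}\|y(T)\|+\frac{[y]}{\es}\lesssim1+[\dot p],\qquad
e^{\alpha T}\|D(T)\|+\frac{[D]}{\es}\lesssim1+\frac{[y]}{\es}+[\dot p].
\]
Inserting the first bound into the second and adding,
\begin{equation}\label{eq:A}
e^{\alpha T}E(T)+[E]/\es\lesssim1+[\dot p].
\end{equation}

\emph{Step 2: the eigenvalues.} By Proposition~\ref{pro:lip},
\begin{equation}\label{eq:vel}
\dot p_i+F(C)z_i=\big(F(C)-F(M_i)\big)\hat p_i-F(C)y_i=O(E).
\end{equation}
Because $z$ is zero-sum, it follows that
\[
\dot C=\frac1n\sum_i\big(\dot p_iz_i^\top+z_i\dot p_i^\top\big)=-F(C)C-CF(C)+O(E).
\]
By \eqref{eq:weyl} the $\lambda_k$ are absolutely continuous. So for almost every $t$ they are differentiable and the last equation holds. Fix such a $t$ and an ordered orthonormal eigenbasis $(v_k)$ of $C(t)$. As $h\downarrow0$,
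\[
C(t+h)=\sum_k(\lambda_k-2h\lambda_ke_k)\,v_kv_k^\top+h\,O(E)+o(h).
\]
For small $h$, the coefficients in this sum are still in decreasing order. Indeed, a strict inequality $\lambda_k>\lambda_{k+1}$ persists, while $\lambda_k=\lambda_{k+1}$ forces $e_k=e_{k+1}$ because $\rho\in\Omega$. Thus \eqref{eq:weyl} gives $\dot\lambda_k=-2\lambda_ke_k+O(E)$. Dividing by $-\lambda_k^2$, we get $\dot\rho_k=2-2\lambda_k^*\rho_k+O(E)$, that is,
\[
\dot\xi_k=-2\lambda_k^*\xi_k+O(E),\qquad\xi(0)=0 .
\]
Now \eqref{eq:int} with $a=2\alpha$ yields
\begin{equation}\label{eq:B}
e^{\alpha T}\|\xi(T)\|+[\xi]\lesssim[E].
\end{equation}

\emph{Step 3: closing the loop.} Since $e_k=\lambda_k\lambda_k^*(1/\lambda_k^*-\rho_k)$, equation \eqref{eq:ref} gives
\begin{equation}\label{eq:e}
\|F(C)\|=\|e_\lambda\|\lesssim e^{-2\alpha t}+\|\xi\| .
\end{equation}
Using \eqref{eq:vel} and \eqref{eq:e}, then \eqref{eq:B}, and then \eqref{eq:A}, we obtain
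\begin{equation}\label{eq:C}
[\dot p]\lesssim1+[\xi]+[E]\lesssim1+[E]\lesssim1+\es\big(1+[\dot p]\big).
\end{equation}
The number $[\dot p]$ is finite. For $\es$ below a threshold $\varepsilon^*$ independent of $T$, we can therefore absorb the term $\es[\dot p]$ into the left-hand side. Together with \eqref{eq:A} and \eqref{eq:B}, this gives
\begin{equation}\label{eq:final}
[\dot p]\lesssim1,\qquad E(T)\lesssim e^{-\alpha T},\qquad\|\xi(T)\|\lesssim\es e^{-\alpha T}.
\end{equation}

Decrease $\varepsilon^*$ so that the last bound implies $\|\xi(T)\|\le\delta/2$. Then there is no first time at which $\|\xi\|=\delta$, and $C$ cannot become singular while $\rho$ stays in $\mathcal K$. Hence \eqref{eq:final} holds for every $T$ in the interval of existence. It bounds $p$ and $E$, and thus the whole state, so the solution is defined for all $t\ge0$. Letting $T\to\infty$ in the first bound gives $\int_t^\infty\|\dot p\|\,ds\lesssim e^{-\alpha t}$, so $p$ converges at the stated rate. The bounds on $E$ and $e_\lambda$ follow from \eqref{eq:final} and \eqref{eq:e}.
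\end{pf}

\section{Necessity of the restrictions}

The proof of Theorem~\ref{thm:main} does not depend on this section. We first show that \cite[Theorem 3]{chen} fails without Assumption~\ref{as:gap}.

\begin{pro}[A team that never moves]\label{pro:counter}
Let $d=2$ and $\lambda_1^*>\lambda_2^*>0$. Five agents on the complete graph have an initial state satisfying Assumption~\ref{as:basic} from which, for all $\ef,\es>0$, the solution of \eqref{eq:loop} is unique and satisfies $C(t)=\lambda_1^*I_2\not\sim C^*$ for all $t\ge0$.
\end{pro}
\begin{pf}
Let $\theta_1,\dots,\theta_4$ be the vectors $(\pm1,0)^\top$ and $(0,\pm1)^\top$. Take the constant positions $p_i=\sqrt{5\lambda_1^*/2}\;\theta_i$ for $i\le4$ and $p_5=0$, so that $z=p$ and $C=\lambda_1^*I_2$. With $\beta(t)=\beta_0e^{-5t/\es}$ for any $\beta_0>0$, set
\[
\hat p_i=p_i,\qquad\hat C_i=p_ip_i^\top-C+D_i,\qquad
D_i=\beta\,(I_2-\theta_i\theta_i^\top)\ \ (i\le4),\qquad D_5=-2\beta I_2 .
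\]
The families $\hat p$, $\hat C$ and $D$ are zero-sum, and their initial values do not depend on $\ef$ or $\es$. On the complete graph $LD=5D$, so \eqref{eq:loop1} and \eqref{eq:loop2} hold.

In both readings $M_i=C-D_i$. For $i\le4$, this matrix has the simple eigenvalues $\lambda_1^*>\lambda_1^*-\beta$, and $\hat p_i$ is an eigenvector for the larger one. Therefore $F(M_i)\hat p_i=(\lambda_1^*-\lambda_1^*)\hat p_i=0$. Also $F(M_5)\hat p_5=0$, because $\hat p_5=0$. Thus \eqref{eq:loop3} holds under every tie-breaking rule.

For uniqueness, fix a bounded time interval. The right-hand side of \eqref{eq:loop} at a nearby state differs from its value on this solution by at most a constant times the distance between the two states. For the inputs of agents $1,\dots,4$ this follows from Proposition~\ref{pro:lip} with $N=M_i(t)$, and for agent $5$ it follows from $\hat p_5=0$. Gronwall's inequality then excludes a second solution.
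\end{pf}

The centralized law escapes this situation by selecting one eigenbasis for the whole team \cite[Remark 3]{chen}. In the example, arbitrarily small estimation errors give each outer agent its own basis, and none of these agents ever sees a tie.

\begin{remark}[Other isotropic starts]\label{rem:sym}
For $\lambda_1^*>\lambda_2^*>0$, the conclusion of Theorem~\ref{thm:main} can fail from every $C(0)=cI_2$ with $c>0$, even when the initial estimates are zero. For four agents on the complete graph, the substitution $p_i=r\theta_i$, $\hat p_i=q\theta_i$, $\hat C_i=b(\theta_i\theta_i^\top-\frac12I_2)$ reduces \eqref{eq:loop} to
\[
\ef\es\dot q=4(r-q),\qquad\es\dot b=4(q^2-b),\qquad\dot r=(\sigma-q^2+b/2)\,q .
\]
Here $\sigma=\lambda_1^*$ if $q^2>b$, $\sigma=\lambda_2^*$ if $q^2<b$, and $\sigma\in[\lambda_2^*,\lambda_1^*]$ if $q^2=b$. Starting from $r=\sqrt{2c}$ and $q=b=0$, we obtain a maximal solution in the sense of Section II-E whose covariance $\frac12r^2I_2$ is always isotropic. In the plane, Assumption~\ref{as:gap} is therefore the weakest condition on the pair $(C(0),C^*)$ under which Theorem~\ref{thm:main} holds.
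\end{remark}

\begin{remark}[Dependence on the initial state]\label{rem:threshold}
No fixed pair $\ef,\es$ works for all initial states. Take $n>d$ and $C^*=I_d$, so that Assumption~\ref{as:gap} is vacuous and $F(M)=M-I_d$. In the zero-sum variables $(z,\hat p,\hat C)$ the system is polynomial, and its linearization at the origin is
\[
\dot z=\hat p,\qquad\ef\es\dot{\hat p}=-L(\hat p-z),\qquad\es\dot{\hat C}=-L\hat C .
\]
The last equation is exponentially stable. Each Laplacian mode of the first two is a saddle whose stable eigenvector has a nonzero $z$-component. By the stable manifold theorem, the local stable manifold of the origin is a graph over $(z,\hat C)$. Hence every sufficiently small $z(0)$, including those with $C(0)\succ0$, admits zero-sum initial estimates for which $C(t)\to0$.
\end{remark}

\section{Conclusions}
We have proved exponential convergence of the distributed dispersion controller of \cite{chen} under its original hypotheses and an initial gap condition, for estimators that are fast enough relative to the initial state. The proof combines three integral inequalities, and it treats the initial transient and the final approach in a single estimate. In the plane, the gap condition removes only the isotropic start with an anisotropic target, where the original statement is false.

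\end{document}
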